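# On the Size of Linear Programs as Strong as the Hypergraphic Relaxation for Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hypergraphic relaxation (HYP) of the Steiner tree problem has exponential size. Feldmann, Könemann, Olver and Sanità showed that it can be replaced by the compact bidirected cut relaxation whenever the graph $H$ induced by the Steiner vertices has maximum degree two. We determine how far this extends if *any* linear program with cost-independent constraints may serve as the replacement.

The answer is governed by the number $N(H)$ of connected vertex sets of $H$. Size $N(H)$ times a polynomial always suffices. Conversely, for every fixed $\varepsilon>0$ and every connected $n$-vertex graph $H$, we attach $O(n^3)$ terminals so that every relaxation as strong as HYP needs $\Omega(N(H)^{1-\varepsilon}/n^2)$ inequalities. Hence a minor-closed class of Steiner graphs admits compact replacements for HYP exactly when it excludes a star. If $K_{1,\ell+1}$ is excluded, for a fixed $\ell\ge2$, the best exponent lies between $\ell-1$ and $\ell+2$.

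We also show that every polynomial-size relaxation loses an $\Omega(1/\log|V|)$ fraction of the value of HYP on some instances whose Steiner vertices induce a single star. None of the bounds uses a complexity assumption.

## 1 Introduction

The Steiner tree problem asks for a cheapest tree containing a set $R$ of *terminals* in a connected graph $G=(V,E)$ with edge costs $c\ge0$. We assume that $G$ is simple and $|R|\ge2$. The vertices outside $R$ are *Steiner vertices*, and we call $H=G-R$ the *Steiner graph*.

Two linear programming relaxations are central to work on this problem. The *hypergraphic relaxation* HYP underlies the $(\ln 4+\varepsilon)$-approximation of Byrka et al. [5]. Its integrality gap is at most $\ln4$, but computing its value is strongly NP-hard [13]. The *bidirected cut relaxation* BCR has a flow formulation of size $O(|R||E|)$, and its gap is now known to be below 2 [6]. It is weaker than HYP, however. The ratio of the two values can approach $6/5$ [21], and it never exceeds $12/7$ [18].

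For some Steiner graphs nothing is lost. Chakrabarty, Könemann and Pritchard [7] proved that the two values agree when $H$ has no edges. Feldmann, Könemann, Olver and Sanità [9] extended this to *Steiner claw-free* instances, where $H$ has maximum degree two. They also showed that one claw can separate the values, and that testing equality is NP-hard when $H$ is a star.

One claw thus defeats BCR, but BCR is only one of many compact relaxations. It can be strengthened by flow-balance and common-flow constraints [19], by path variables [10], or by a constant number of lift-and-project rounds. We therefore ask for which Steiner graphs *some* small LP is as strong as HYP.

Lower bounds for the Steiner tree polytope do not answer this question. That polytope already encodes set cover when $H$ has no edges, and in this case HYP does have a compact replacement. The NP-hardness results of [9, 13] give conditional evidence for particular Steiner graphs. We give an unconditional and nearly tight answer for all of them.

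### 1.1 The hypergraphic LP and its replacements

A *component* is a subtree $C$ of $G$ that has at least two terminals, all of which are leaves. We write $R(C)$ for its terminal set, and $(a)^+=\max\{a,0\}$. The hypergraphic relaxation is

$$
\begin{aligned}
\min\ & \sum_C c(C)\,x_C \quad\text{s.t.} &&\text{(HYP)}\\
&\sum_C x_C\,(|R(C)\cap S|-1)^+\le |S|-1 &&\forall\, \emptyset\ne S\subseteq R\\
&\sum_C x_C\,(|R(C)|-1)=|R|-1\\
&x\ge0 .
\end{aligned}
$$

Allowing components to have Steiner leaves does not change the value. We denote this value by $\mathrm{hyp}(c)$, and the cost of a cheapest Steiner tree by $\mathrm{opt}(c)$. Subtracting the constraint for $R\setminus\{t\}$ from the equation gives

$$\sum_{C:\,t\in R(C)}x_C\ge1\qquad\forall t\in R. \tag{1}$$

A *formulation* for $(G,R)$ is a system of linear equations and inequalities in variables $z\in\mathbb R^E$ and any number of auxiliary variables. It includes the inequalities $z\ge0$, and its *size* is the total number of inequalities. The system may depend on $G$ and $R$ in any way, but not on $c$. Let $\mathrm{lp}(c)$ be the minimum of $c^\top z$ over the system. The formulation is *$\alpha$-strong* if

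$$\alpha\cdot\mathrm{hyp}(c)\le \mathrm{lp}(c)\le\mathrm{opt}(c)\qquad\text{for all }c\ge0,$$

and *strong* if this holds with $\alpha=1$. In these terms, [9] provides strong formulations of size $O(|R||E|)$ for Steiner claw-free instances.

### 1.2 Our contributions

Call $W\subseteq V(H)$ a *connected set* if it is nonempty and $H[W]$ is connected. Let $N(H)$ be the number of connected sets. Our main result is a lower bound for each individual Steiner graph.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $\kappa$ with the following property. Every connected graph $H$ on $n\ge3$ vertices is the Steiner graph of some $(G,R)$ with at most $\kappa n^3$ vertices, for which every $(1-n^{-\kappa})$-strong formulation has size at least*
$$\frac{N(H)^{1-\varepsilon}}{768\,n^2}.$$

The exponent of $N(H)$ cannot exceed 1. This follows from the polyhedral theorem of [9].

**Theorem 2.** *Every $(G,R)$ with Steiner graph $H$ has a formulation of size $O\big((N(H)+|E|)\,|V||E|\big)$ with $\mathrm{lp}(c)=\mathrm{hyp}(c)$ for all $c\ge0$.*

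So in the worst case over terminal attachments, listing the connected sets is essentially the best one can do. The two theorems characterize the conditions on $H$ that can take the place of Steiner claw-freeness.

**Corollary 3.** *Let $\mathcal H$ be a class of connected graphs. The instances in which every connected component of the Steiner graph lies in $\mathcal H$ have strong formulations of polynomial size if and only if $N(H)$ is polynomially bounded on $\mathcal H$. If $\mathcal H$ is closed under taking connected minors, this holds if and only if some star is missing from $\mathcal H$.*

The Steiner claw-free instances are those in which $H$ has no $K_{1,3}$ minor. For larger stars we determine the degree of the polynomial up to an additive constant.

**Theorem 4.** *Fix $\ell\ge2$. Instances whose Steiner graph has no $K_{1,\ell+1}$ minor have strong formulations of size $O(|V|^{\ell+2})$. There are arbitrarily large instances, with a subdivision of $K_{1,\ell}$ as Steiner graph, on which every strong formulation has size $\Omega(|V|^{\ell-1})$.*

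Finally we consider approximation. The value of HYP can be approximated within any fixed $\varepsilon$ by bounding the number of terminals in a component [1]. We show that the size of a formulation must grow exponentially in $1/\varepsilon$. All logarithms are binary.

**Theorem 5.** *For every fixed integer $k\ge2$ there are arbitrarily large instances, with a single star as Steiner graph, on which every $\big(1-\frac1{64k^8\log|V|}\big)$-strong formulation has size $\Omega(|V|^{k/4})$. In particular, instances with a single Steiner star do not have $(1-\varepsilon)$-strong formulations of size $2^{o(1/\varepsilon)}|V|^{O(1)}$.*

This applies to every polynomial-size strengthening of BCR by cost-independent constraints. It does not apply to cost-dependent preprocessing or cut generation.

Our proofs use the connection between LP size and nonnegative rank [22, 2], together with the unique disjointness matrix [11]. The main task is to embed this matrix into an arbitrary Steiner graph without losing a constant factor in the exponent, and to do so with costs for which HYP is exact.

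**Outline of the article.** Section 2 proves the upper bounds. Section 3 develops a criterion for lower bounds. We apply it to general Steiner graphs and to subdivided stars in Section 4, and to approximate formulations in Section 5. Section 6 closes with open questions.

## 2 A formulation built from connected sets

In its undirected form [12], BCR consists of the nonnegative vectors $(y,z)$, indexed by vertices and edges, that satisfy

$$y_t=1\ \ (t\in R),\qquad z(E)=y(V)-1,\qquad z(E(S))\le y(S)-\max_{v\in S}y_v\ \ (\emptyset\neq S\subseteq V).$$

Here $E(S)$ is the set of edges inside $S$. We need the following special case of [9, Theorem 2].

**Fact.** *Suppose every edge joins a Steiner vertex to a terminal, and let $(y,z)$ be feasible for BCR. Then there are nonnegative weights on the stars with a Steiner centre and at least one terminal that satisfy the constraints of HYP. They can be chosen so that the stars centred at each $v$ have total weight $y_v$, and the stars containing each edge $e$ have total weight $z_e$.*

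The idea is to treat each connected set as one Steiner vertex.

*Proof of Theorem 2.* Subdivide each edge between two terminals. One half represents the original edge, and the other half has cost zero and an auxiliary variable. This preserves hyp and opt, and adds at most $|E|$ connected sets. Now the Steiner vertices of every component $C$ form a connected set $W(C)$.

For each connected set $W$, introduce a variable $y_W\ge0$ and a vector $\zeta^W\ge0$ on the edges inside $W$ or between $W$ and $R$. Write $s_{W,t}$ for the sum of $\zeta^W$ over the edges between $W$ and $t\in R$. We impose three conditions.

1. $z=\sum_W\zeta^W$.
2. The restriction of $\zeta^W$ to $E(W)$ lies in $y_W$ times the spanning tree polytope of $H[W]$.
3. For each $r\in R$ there are variables $0\le o^r_{W,t}\le s_{W,t}$ with
$$\sum_t o^r_{W,t}=y_W\quad\forall W,\qquad \sum_W\big(s_{W,t}-o^r_{W,t}\big)=[t\ne r]\quad\forall t\in R.$$

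Square brackets denote indicators. Condition 2 takes $O(|W||E(W)|)$ inequalities [17]. Thus each $W$ contributes

$$O\big(|W||E(W)|+|E|+|R|^2\big) \tag{2}$$

inequalities, which gives the claimed size.

To prove $\mathrm{lp}\le\mathrm{hyp}$, let $x$ be feasible for HYP. Let $y_W$ and $\zeta^W$ be the sums of $x_C$ and of $x_C\chi(C)$, respectively, over the components with $W(C)=W$. Here $\chi$ denotes the edge incidence vector. Only condition 3 needs proof.

Fix $r$. Give each component $C$ a supply $x_C$ that it may send to its own terminals. Give each terminal $t$ the demand $\sum_{C\ni t}x_C-[t\neq r]$, which is nonnegative by (1). The equation of HYP says that total supply equals total demand. The demand of a nonempty $S\subseteq R$ is

$$\sum_Cx_C|R(C)\cap S|-|S\setminus\{r\}|\ \le\sum_{C:\,R(C)\cap S\ne\emptyset}x_C,$$

by the constraint for $S$. So the supply–demand theorem yields a transport plan. Summing it over the components with $W(C)=W$ defines $o^r_{W,t}$.

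To prove $\mathrm{hyp}\le\mathrm{lp}$, take a feasible point and an integer $K\ge\max_Wy_W$. Form a bipartite graph on $R$ and $K$ copies of each $W$. Give each copy the value $y_W/K\le1$, its edge to $t$ the value $s_{W,t}/K$, and each terminal the value 1.

For a fixed $r$, charge $o^r_{W,t}/K$ of each edge to the copy of $W$ and the rest to $t$. Then $r$ is charged nothing, and every other vertex is charged exactly its value. This proves the equation of BCR and the inequalities for all sets containing $r$. Sets without terminals span no edges. Hence the Fact applies.

Replace each resulting star centred at a copy of $W$ by a random tree in $G$, as follows. Draw a spanning tree of $H[W]$ with marginals $\zeta^W/y_W$. Attach each terminal $t$ of the star by an edge $e$ between $W$ and $t$, chosen with probability $\zeta^W_e/s_{W,t}$. Terminal sets are unchanged, and the expected total cost is $c^\top z$. Discarding the trees with only one terminal leaves a solution to HYP that costs no more. □

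*Proof of the upper bound in Theorem 4.* Let $\partial W$ be the set of vertices of $H-W$ with a neighbour in $W$. If $H$ has no $K_{1,\ell+1}$ minor, then $|\partial W|\le\ell$ for every connected set $W$. In particular, all degrees in $H$ are at most $\ell$.

Each connected set $W$ is either a connected component of $H$, or one of at most $\ell^2$ connected components of $H-\partial W$ adjacent to $\partial W$. Hence $N(H)=O(|V(H)|^\ell)$. By the degree bound, (2) is $O(|V|^2)$. Since $|E|\le|V|^2\le|V|^\ell$, the total size is $O(|V|^{\ell+2})$. □

## 3 A criterion for lower bounds

### 3.1 Instances on which HYP is exact

As in the hardness proof of [9], we make the edges at terminals long, so that HYP gains nothing by using several large components.

A *hub instance* consists of a connected graph $H$, a vertex $h\in V(H)$ called the *hub*, and the following terminals. Two terminals $r$ and $r'$ are adjacent to $h$. Every other terminal $t$ is a *client*. Its neighbours are given by a *list* of distinct Steiner vertices followed by $r'$. There are no further edges.

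Let $\mathcal W$ be the family of connected sets containing $h$. For $W\in\mathcal W$, the Steiner tree $T_W$ consists of

- a fixed spanning tree of $H[W]$,
- the edges $rh$ and $r'h$, and
- for each client, the edge to the first vertex on its list that lies in $W\cup\{r'\}$.

Note that $T_W$ does not depend on the costs.

A cost vector $c\ge0$ is *admissible* if, for some number $L$, it has the following properties.

- Either $H$ is a tree, or all edges of $H$ have the same cost.
- The edges $rh$ and $r'h$ cost $L$.
- Each client edge $tv$ costs $L+d(t,v)$, where the *surcharges* $d(t,v)\ge0$ are nondecreasing along the list of $t$.
- The *penalties* $p_t:=d(t,r')$ satisfy $\sum_tp_t\le L$.

**Lemma 6.** *For admissible costs, $\mathrm{hyp}(c)=\mathrm{opt}(c)=\min_{W\in\mathcal W}c(T_W)$.*

*Proof.* It suffices to show that every solution $x$ to HYP costs at least the stated minimum. Call a component *large* if it has a Steiner vertex. The remaining components are the single edges $tr'$. A large component costs $L|R(C)|+c'(C)$, where $c'(C)\ge0$ is the cost of its edges in $H$ plus its surcharges.

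Every component containing $r$ is large and contains $h$. By (1), we can choose $0\le\lambda\le x$ of total weight 1, supported on such components. Let the total $x$-weight of the large components be $1+\xi$, where $\xi\ge0$. Applying (1) to a client $t$ gives

$$x_{tr'}\ge\sum_{C\not\ni t}\lambda_C-\xi .$$

By the equation of HYP, the cost of $x$ is

$$
\begin{aligned}
&L(|R|-1)+L(1+\xi)+\sum_{C\text{ large}}x_Cc'(C)+\sum_tp_tx_{tr'}\\
&\qquad\ge\ \sum_C\lambda_C\Big(L|R|+c'(C)+\sum_{t\notin C}p_t\Big)+\xi\Big(L-\sum_tp_t\Big),
\end{aligned}
$$

where $t$ ranges over clients. The last term is nonnegative.

Consider $C$ with $\lambda_C>0$, and let $W\in\mathcal W$ be its set of Steiner vertices. All spanning trees of $H[W]$ cost the same, and $T_W$ gives each client its smallest surcharge in $W\cup\{r'\}$. Hence the bracket belonging to $C$ is at least $c(T_W)$. □

### 3.2 Unique disjointness for an arbitrary set family

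The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Lemma 7.** *Let $k,m\ge1$ be integers and let $\delta\ge0$. Let $\mathcal X$ be a nonempty family of subsets of $\{1,\dots,m\}$, each of size at most $k$. The matrix*
$$M(A,X)=(|A\cap X|-1)^2+\delta\qquad(A\subseteq\{1,\dots,m\},\ X\in\mathcal X)$$
*has nonnegative rank at least $|\mathcal X|\big/(128\,m^{4\delta})^k$.*

For $\delta=0$ this follows from the rectangle bound of Kaibel and Weltge [14]. For $\delta>0$ and the family of all $k$-sets, related bounds are due to Lee, Raghavendra and Steurer [16] and to Sinha [20]. We need arbitrary families, and we need $|\mathcal X|$ to appear with exponent 1. The proof uses the information-theoretic method of Braverman and Moitra [4] and Braun and Pokutta [3].

*Proof.* Suppose $M(A,X)=\sum_{j=1}^\rho f_j(A)g_j(X)$ with $f_j,g_j\ge0$. Let $D$ be the set of disjoint pairs $(A,X)$, and put $Z=(1+\delta)|D|$. Note that $|D|\ge|\mathcal X|2^{m-k}$.

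Let the random triple $(\mathbf A,\mathbf X,J)$ equal $(A,X,j)$ with probability $f_j(A)g_j(X)/Z$, for $(A,X)\in D$. Then $(\mathbf A,\mathbf X)$ is uniform on $D$. Writing $\mathrm{Ent}$ for entropy and $I$ for mutual information, we have

$$\log\rho\ge I(J;\mathbf A,\mathbf X)=\log|D|-I(\mathbf A;\mathbf X\mid J)-\mathrm{Ent}(\mathbf A\mid\mathbf X,J)-\mathrm{Ent}(\mathbf X\mid\mathbf A,J).\tag{3}$$

We first bound $I(\mathbf A;\mathbf X\mid J)$. Let $Z_j$ and $Z_j'$ be the sums of $f_j(A)g_j(X)$ over the disjoint pairs and over all pairs, respectively. Given $J=j$, the pair $(\mathbf A,\mathbf X)$ follows a product distribution conditioned on an event of probability $Z_j/Z'_j$. Its relative entropy from that product distribution is $\log(Z_j'/Z_j)$, and this bounds its mutual information. Every entry of $M$ is at most $(1+\delta)k^2$. So by concavity,

$$I(\mathbf A;\mathbf X\mid J)\le\log\frac{\sum_jZ_j'}{Z}\le k+2\log k.\tag{4}$$

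For the two entropies, fix an element $e$. Let $Y_e=(J,\mathbf X_{<e},\mathbf A_{>e})$, where the subscripts restrict a set to the elements below or above $e$. Put $a_e=\Pr[e\in\mathbf A\mid Y_e]$ and $q_e=\Pr[e\in\mathbf X\mid Y_e]$, and let $\eta$ be the binary entropy function. Apply the chain rule to $\mathbf A$ in decreasing order and to $\mathbf X$ in increasing order, and then drop all conditioning except $Y_e$. This gives

$$\mathrm{Ent}(\mathbf A\mid\mathbf X,J)+\mathrm{Ent}(\mathbf X\mid\mathbf A,J)\le\sum_e\mathbb E\big[\eta(a_e)+\eta(q_e)\big].\tag{5}$$

**Claim.** $\sum_e\mathbb E[a_eq_e]\le\delta k$.

*Proof.* Fix $e$ and a value $y=(j,X',A')$ of $Y_e$ that has positive probability. For $s\in\{0,1\}$, define two sums:

- $\varphi_s$ is the sum of $f_j(A)$ over all $A$ with $[e\in A]=s$, $A_{>e}=A'$ and $A\cap X'=\emptyset$;
- $\gamma_s$ is the sum of $g_j(X)$ over all $X$ with $[e\in X]=s$, $X_{<e}=X'$ and $X\cap A'=\emptyset$.

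Then $Z\Pr[y]=\varphi_0\gamma_0+\varphi_1\gamma_0+\varphi_0\gamma_1$. The last two terms correspond to $e\in\mathbf A$ and to $e\in\mathbf X$. Hence

$$\Pr[y]\,a_eq_e=\frac{\varphi_0\gamma_0}{Z\Pr[y]}\cdot\frac{\varphi_1\gamma_1}{Z}\le\frac{\varphi_1\gamma_1}{Z}.$$

Summed over $y$, the products $\varphi_1\gamma_1$ total at most $\sum_{A\cap X=\{e\}}M(A,X)$. Each of these entries equals $\delta$. Deleting the common element from $A$ shows that at most $k|D|$ pairs meet in exactly one element. Summing over $e$ proves the claim. □

For every $t>0$, Gibbs' inequality gives $\eta(q)\le q\log t+\log(1+1/t)$. If $a<1/4$, we take $t=8$ and use $\eta(1/4)+\log(9/8)<1$. If $a\ge1/4$, we take $t=m$. In both cases

$$\eta(a)+\eta(q)\le1+3q+4aq\log m+2/m .$$

We have $\sum_e\mathbb E[q_e]=\mathbb E|\mathbf X|\le k$. Together with the claim, this bounds the right side of (5) by $m+3k+4\delta k\log m+2$. Inserting this and (4) into (3) yields

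$$\log\rho\ge\log|\mathcal X|-5k-2-2\log k-4\delta k\log m .$$

The lemma follows because $2+2\log k\le2k$. □

### 3.3 From rank to size

We combine the two lemmas by the factorization argument of Yannakakis [22], in its approximate form [2].

**Lemma 8.** *Consider a hub instance and a nonempty family $\mathcal W_0\subseteq\mathcal W$. Let $X$ be an injective map from $\mathcal W_0$ to subsets of $\{1,\dots,m\}$ of size at most $k$, and let $B\ge1$. Suppose that for every $A\subseteq\{1,\dots,m\}$ there are admissible costs $c_A$ and a number $\beta_A\le B$ such that*

*(i) $c_A(T_W)\ge\beta_A$ for all $W\in\mathcal W$, and*

*(ii) $c_A(T_W)=\beta_A+(|A\cap X(W)|-1)^2$ for all $W\in\mathcal W_0$.*

*Then for $0\le\delta\le1$, every $(1-\delta/B)$-strong formulation has size at least*
$$\frac{|\mathcal W_0|}{3\,(128\,m^{4\delta})^k}.$$

*Proof.* Take such a formulation, of size $s$. By Lemma 6 and (i),
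$$\mathrm{lp}(c_A)\ge(1-\delta/B)\beta_A\ge\beta_A-\delta.$$

Let $P$ be the projection of the feasible region onto $z$. Each $\chi(T_W)$ lies in $P+\mathbb R^E_{\ge0}$. Otherwise a separating hyperplane would give costs $c\ge0$ with $c(T_W)<\mathrm{lp}(c)\le\mathrm{opt}(c)$. So there is a feasible point whose $z$-part $z^W$ is at most $\chi(T_W)$. Let $\mathrm{sl}_i(W)\ge0$ be the slack of the $i$-th inequality at this point.

By LP duality there are multipliers $\lambda_{A,i}\ge0$, independent of $W$, with $c_A^\top z^W-\mathrm{lp}(c_A)=\sum_i\lambda_{A,i}\,\mathrm{sl}_i(W)$. Therefore

$$c_A(T_W)-\beta_A+\delta=\big(\mathrm{lp}(c_A)-\beta_A+\delta\big)+\sum_{i=1}^s\lambda_{A,i}\,\mathrm{sl}_i(W)+c_A^\top\big(\chi(T_W)-z^W\big).$$

For $W\in\mathcal W_0$, the left side is the matrix of Lemma 7, by (ii). The right side is a sum of $1+s+|E|\le3s$ nonnegative matrices of rank at most one. □

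## 4 A lower bound for every Steiner graph

Lemma 8 loses a factor exponential in $k$. To prove Theorem 1, we must therefore describe each connected set by a set $X(W)$ whose size is a small fraction of $\log N(H)$. The description must also be local enough to be expressed by few terminals.

### 4.1 Encoding connected sets

A *feature* is a function $F:2^{V(H)}\to\{0,1\}$ together with a vertex set, its *support*, such that $F(W)$ depends only on the intersection of $W$ with the support.

**Lemma 9.** *Let $H$ be connected with $n\ge3$ vertices and hub $h$, and let $b\ge3$ be an integer. There are $m\le2^{b^2}n$ features $F_1,\dots,F_m$, whose supports have size at most $b^2$ and cover $V(H)$, such that $X(W)=\{i:F_i(W)=1\}$ is injective on $\mathcal W$ and*
$$|X(W)|\le1+\frac{9\log N(H)}{\log b}\qquad\forall W\in\mathcal W.$$

The proof rests on the known fact that a graph whose spanning trees all have few leaves consists mostly of long paths; compare [15].

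*Proof.* Let $T$ be a spanning tree of $H$ with the maximum number $\Lambda$ of leaves. Deleting any set of leaves gives a connected set, so $\Lambda\le\log N(H)$. Call a vertex *special* if it is $h$ or if its degree in $T$ is not 2. The vertices of $T$-degree at least 3 have total degree at most $3(\Lambda-2)$. So the $T$-degrees of the special vertices sum to at most $4\Lambda$.

**Claim.** *A vertex $v$ at $T$-distance at least 3 from every special vertex has degree 2 in $H$.*

*Proof.* Suppose that $vw$ is an edge outside $T$. Let the $T$-path from $v$ to $w$ begin with $v,v_1,v_2$. These three vertices have $T$-degree 2. Exchange $v_1v_2$ for $vw$. If $w=v_2$, then $v_1$ becomes a leaf and no leaf is lost. Otherwise both $v_1$ and $v_2$ become leaves, and at most the leaf $w$ is lost. Either case contradicts the choice of $T$. □

Let $U$ be the set of vertices within $T$-distance $b+2$ of a special vertex. Then $|U|\le4\Lambda(b+3)\le8b\Lambda$. Split $U$ into at most $1+8\Lambda/b$ nonempty blocks of size at most $b^2$. We use two kinds of features:

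- $[W\cap Q=Y]$ for each block $Q$ and each $Y\subseteq Q$, with support $Q$;
- $[v\in\partial W]$ for each $v\notin U$, supported on $v$ and its two neighbours.

The number of features and their supports are as required. From $X(W)$ we can read off the set $(U\setminus W)\cup(\partial W\setminus U)$. This set contains $\partial W$ and avoids $W$. After its removal from $H$, the connected component of $h$ is exactly $W$. So $X$ is injective on $\mathcal W$.

Exactly one feature per block takes the value 1. It remains to bound $q=|\partial W\setminus U|$. For $v\in\partial W\setminus U$, choose a neighbour $v_1\in W$, and continue in that direction to obtain a path $v,v_1,\dots,v_b$. By the claim, all its vertices have degree 2 in $H$, and none of them is $h$. Since $W$ is connected and contains $h$, the vertices $v_1,\dots,v_b$ form a pendant path of $H[W]$.

The pendant paths obtained from different vertices $v$ are disjoint. Indeed, two that met would together form a connected component of $H[W]$ without $h$. We may therefore shorten each of them independently by $0,\dots,b$ vertices, which produces $(b+1)^q$ distinct connected sets. Hence $q\le\log N(H)/\log b$. Adding the number of blocks and using $b\ge\log b$ gives the stated bound. □

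### 4.2 Turning features into costs

Write $u_v=[v\notin W]$ and $u_S=\prod_{v\in S}u_v$. Consider a client whose Steiner neighbours are the vertices of $S$, all with surcharge zero, and whose penalty is $p_S$. Its edge in $T_W$ costs $L+p_Su_S$.

Clients thus realize polynomials in $u$ with nonnegative coefficients, whereas Lemma 8 calls for both signs. We resolve this by adding a function that vanishes on all sets of one size.

*Proof of Theorem 1.* Fix $b\ge3$ with $\log b\ge72/\varepsilon$. Implied constants in this proof may depend on $b$. By averaging, there are a hub $h$ and an integer $0\le\sigma<n$ such that

$$\mathcal W_0=\{W\in\mathcal W: |W|=n-\sigma\}$$

has at least $N(H)/n^2$ members. Take the features of Lemma 9.

Let $\mathcal S$ consist of all sets contained in the union of two supports. This family is closed under taking subsets and contains all singletons. It has $O(n^2)$ members, each of size at most $d=2b^2$. For every $A\subseteq\{1,\dots,m\}$, the function

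$$f_A(W)=\Big(\sum_{i\in A}F_i(W)-1\Big)^2=(|A\cap X(W)|-1)^2$$

is a linear combination of the $u_S$ with $S\in\mathcal S$. Its coefficients are bounded in absolute value by some $M=O(n^2)$ that is independent of $A$.

Put $\Delta=\sum_vu_v-\sigma$, $a_j=(n+1)^{d-j}$ and $K=\sum_{S\in\mathcal S}a_{|S|}$. Define

$$\Psi=\Delta\sum_{S\in\mathcal S}a_{|S|}u_S+K\Delta^2 .$$

The sum lies in $[0,K]$ and $\Delta$ is an integer, so $\Psi\ge0$ for every $W$. Also $\Psi=0$ on $\mathcal W_0$.

We now expand $\Psi$. Let $\mathcal S^+=\{S\cup\{v\}:S\in\mathcal S,\ v\in V(H)\}$. We have

$$\Delta u_S=(|S|-\sigma)u_S+\sum_{v\notin S}u_{S\cup\{v\}}.$$

So in the first term of $\Psi$, each nonempty $S\in\mathcal S$ has coefficient at least $a_{|S|-1}-na_{|S|}=a_{|S|}\ge1$. The sets in $\mathcal S^+\setminus\mathcal S$ have nonnegative coefficients. For the second term, $\sum_vu_v=n-|W|$ gives

$$\Delta^2=\sum_vu_v+2\sum_{\{v,w\}}u_vu_w+2\sigma(|W|-1)+\text{const}.\tag{6}$$

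All singletons and pairs lie in $\mathcal S^+$. Consequently

$$f_A+M\Psi=\text{const}+\mu\,(|W|-1)+\sum_{S\in\mathcal S^+}p_{A,S}\,u_S,$$

where $\mu=2\sigma KM\ge0$ and every $p_{A,S}$ is nonnegative.

Build the hub instance with one client for each $S\in\mathcal S^+$. Its list is $S$ in any order, followed by $r'$. This graph does not depend on $A$, and it has $O(n^3)$ vertices.

Define $c_A$ as follows. Every edge of $H$ costs $\mu$, client $S$ has penalty $p_{A,S}$, all other surcharges are zero, and $L=\sum_Sp_{A,S}$. These costs are admissible, and for a suitable constant $\beta_A$,

$$c_A(T_W)=\beta_A+f_A(W)+M\Psi(W)\qquad\forall W\in\mathcal W.$$

So conditions (i) and (ii) of Lemma 8 hold. All costs are $n^{O(1)}$ and $\beta_A\le c_A(T_W)$, so we may take $B=n^{O(1)}$.

Apply Lemma 8 with $k=\lfloor1+9\log N(H)/\log b\rfloor$ and $\delta=1/(4m)$, for which $m^{4\delta}\le2$. Every $(1-\delta/B)$-strong formulation has size at least

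$$\frac{N(H)}{3n^2\,256^k}\ \ge\ \frac{N(H)^{1-72/\log b}}{768\,n^2}\ \ge\ \frac{N(H)^{1-\varepsilon}}{768\,n^2}.$$

Finally, choose $\kappa$ so that $|V|\le\kappa n^3$ and $n^{-\kappa}\le\delta/B$ for all $n\geq 3$. □

*Proof of Corollary 3.* The quantity $N$ is additive over connected components. So if it is polynomially bounded on $\mathcal H$, Theorem 2 gives polynomial size. Conversely, suppose that size $O(|V|^a)$ suffices. Theorem 1 with $\varepsilon=1/2$ gives $N(H)^{1/2}=O(n^{3a+2})$ for all $H\in\mathcal H$.

For the last statement, a star on $n$ vertices has at least $2^{n-1}$ connected sets. On the other hand, Section 2 showed that $N$ is polynomially bounded when a star is excluded as a minor. □

### 4.3 Subdivided stars

For Theorem 4 we can afford only linearly many terminals. Surcharges let one client realize many monomials at once.

*Proof of the lower bound in Theorem 4.* Let $H$ consist of the hub $h$ and $\ell$ legs $v_{i,1},\dots,v_{i,g}$, each numbered away from the hub. A set $W\in\mathcal W$ is determined by the numbers $j_1,\dots,j_\ell\in\{0,\dots,g\}$ of vertices that it takes from the legs. Put $X(W)=\{(i,j_i):1\le i\le\ell\}$, so that $k=\ell$ and $m=\ell(g+1)$.

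Choose $\sigma$ so that the family $\mathcal W_0$ of sets in $\mathcal W$ missing exactly $\sigma$ vertices is as large as possible. Then

$$|\mathcal W_0|\ge\frac{(g+1)^\ell}{\ell g+1}\ge \frac{g^{\ell-1}}{\ell}.$$

On $\mathcal W$ we have $[j_i=j]=u_{v_{i,j+1}}-u_{v_{i,j}}$, with the conventions $u_{v_{i,0}}=0$ and $u_{v_{i,g+1}}=1$. So $f_A=(|A\cap X(W)|-1)^2$ is a polynomial of degree at most 2 in $u$. Also on $\mathcal W$, we have $u_h=0$, and a product of two variables on the same leg equals the one nearer to the hub.

Let $\Delta$ be as before. By (6), for $M$ large enough we have on $\mathcal W$

$$f_A+M\Delta^2=\text{const}+\mu(|W|-1)+\sum_{v\ne h}p_vu_v+\sum_{(v,w)}p_{vw}u_vu_w .$$

The last sum is over ordered pairs on different legs, and $\mu,p_v,p_{vw}\ge0$.

Give the edges of $H$ cost $\mu$, and realize each term $p_vu_v$ by one client as before. For each $v\ne h$ and each leg $i$ not containing $v$, add a client with list

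$$v,\ v_{i,g},\ v_{i,g-1},\ \dots,\ v_{i,1},\ r'.$$

Its surcharge is zero at $v$ and $\sum_{a>j}p_{v\,v_{i,a}}$ at $v_{i,j}$, where $r'$ plays the role of $v_{i,0}$. These values are nondecreasing along the list. In $T_W$ this client pays the surcharge $u_v\sum_ap_{v\,v_{i,a}}u_{v_{i,a}}$.

Taking $L$ large enough, we obtain admissible costs with $c_A(T_W)=\beta_A+f_A+M\Delta^2$ for a constant $\beta_A$. Lemma 8 with $\delta=0$ shows that every strong formulation has size at least $g^{\ell-1}/(3\ell\,128^\ell)$. The instance has $(\ell^2+\ell)g+3$ vertices, so this is $\Omega(|V|^{\ell-1})$. □

## 5 Approximating HYP on a single star

The error tolerated by Lemma 8 is inversely proportional to the cost of a Steiner tree. For Theorem 5 we therefore use only $O(\log|V|)$ terminals, and keep $L$ bounded.

We test equality of symbols by covering complementary bit patterns, a device familiar from parameterized complexity [8]. Applying it to an error-correcting code keeps the sum of the penalties independent of the alphabet size.

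Fix $k\ge2$, and let $P=\binom k2$. For an integer $b\ge1$, let $\Sigma\subseteq\{0,1\}^{5b}$ be a set of $2^b$ words with pairwise Hamming distance at least $b$. It can be chosen greedily, since a ball of radius $b$ has at most $2^{5b\,\eta(1/5)}<2^{4b}$ points.

The Steiner graph is a star with centre $h$. Its leaves form $P$ *groups*, one for each pair $\pi=\{i,j\}\subseteq\{1,\dots,k\}$. Group $\pi$ has one leaf for every assignment of words $w_i,w_j\in\Sigma$ to $i$ and $j$. There are two kinds of clients, both also adjacent to $r'$.

- For each group, a *selector* is adjacent to all leaves of that group.
- For each ordered pair of distinct groups $(\pi,\pi')$ with a common index $i$, and each position $s\le5b$, there is a *checker*. It is adjacent to the leaves of $\pi$ whose word for $i$ has a 1 in position $s$, and to the leaves of $\pi'$ whose word for $i$ has a 0 there.

Thus $|R|=2+P+5bk(k-1)(k-2)\le5bk^3$. For fixed $k$ we have $4^b\le|V|=O(4^b)$.

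A tuple $(w_1,\dots,w_k)\in\Sigma^k$ picks one leaf from each group. Let $\mathcal W_0$ consist of the $2^{kb}$ sets formed by $h$ and the leaves picked by a tuple. For such a set put $X(W)=\{(i,w_i):1\le i\le k\}$, so that $m=k2^b$.

Given $A\subseteq\{1,\dots,k\}\times\Sigma$, define $c_A$ as follows. For a leaf $(w_i,w_j)$ of group $\{i,j\}$, write $a_i=[(i,w_i)\in A]$ and $a_j=[(j,w_j)\in A]$. The edge from this leaf to $h$ costs

$$P+1+2a_ia_j-\frac{a_i+a_j}{k-1}\ \ge\ P .$$

Selectors have penalty $2P$, checkers have penalty $P/b$, and all other surcharges are zero. The penalties sum to at most $2P^2+5k^3P\le3k^5$. So the choice $L=3k^5$ makes $c_A$ admissible. Put

$$\beta=L|R|+P(P+1)-1\le16\,b\,k^8 .$$

**Lemma 10.** *If $W\in\mathcal W_0$, then $c_A(T_W)=\beta+(|A\cap X(W)|-1)^2$. If $W\in\mathcal W\setminus\mathcal W_0$, then $c_A(T_W)>\beta$.*

*Proof.* Suppose first that $W$ has exactly one leaf in each group. The checker $(\pi,\pi',s)$ pays its penalty exactly when the relevant bit is 0 in the leaf chosen from $\pi$ and 1 in the leaf chosen from $\pi'$.

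If $W\in\mathcal W_0$, no client pays a penalty. Every index lies in $k-1$ pairs, so the edges of $H[W]$ cost

$$P(P+1)+2\sum_{i<j}a_ia_j-\sum_ia_i=P(P+1)-1+\Big(\sum_ia_i-1\Big)^2 .$$

This proves the first statement.

If $W\notin\mathcal W_0$, two groups $\pi,\pi'$ assign different words to a common index. Then at least $b$ of the checkers for $(\pi,\pi')$ and $(\pi',\pi)$ pay, which adds at least $P$. The edges of $H[W]$ cost at least $P^2$. So $c_A(T_W)\ge L|R|+P(P+1)>\beta$.

Finally, suppose that some group has no leaf in $W$, or more than one. Through its selector or its edges, this group contributes at least $2P$. Every other group contributes at least $P$. Again $c_A(T_W)\ge L|R|+P(P+1)$. □

*Proof of Theorem 5.* Apply Lemma 8 with $B=16bk^8$ and $\delta=1/8$. Every $\big(1-\frac1{128k^8b}\big)$-strong formulation has size at least

$$\frac{2^{kb}}{3\big(128\sqrt{k2^b}\big)^k}=\frac{2^{kb/2}}{3(128\sqrt k)^k}=\Omega(|V|^{k/4}).$$

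Since $2b\le\log|V|$, this proves the first statement.

Now suppose that size $2^{o(1/\varepsilon)}|V|^a$ were always achievable. Fix $k>4a$ and take $\varepsilon=1/(64k^8\log|V|)$. The resulting size is $|V|^{a+o(1)}$, which contradicts the first statement as $b\to\infty$. □

## 6 Final remarks

The compact description of HYP found in [9] extends to exactly those classes of Steiner graphs that have polynomially many connected sets. For every connected Steiner graph, the number of these sets determines the worst-case size of a strong formulation, up to a polynomial factor and an arbitrarily small loss in the exponent.

Two things are left open. Our bounds concern formulations whose loss tends to zero, so they do not determine the worst-case ratio between HYP and BCR. The exact exponent in Theorem 4 is also unknown.

Our method is specific to linear programs. For $\delta=0$, the matrix of Lemma 7 is the entrywise square of a matrix of rank at most $m+1$, and so it has a small semidefinite factorization. A different matrix would be needed to answer the following.

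**Question.** Does every connected graph $H$ admit polynomially many terminals for which every semidefinite relaxation as strong as HYP has size $N(H)^{\Omega(1)}$?
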